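\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\kl}{\mathsf{KL}}

\title{Learners that Use Little Information Can Be Made Private}
\author{Claude}
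\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-bit information learner is an algorithm whose output has at most $k$ bits of mutual information with its sample, under every realizable distribution. This guarantee holds only on average, and it permits revealing entire examples. We show that for proper learners it nevertheless yields approximate differential privacy at a polynomial cost.

If a class on a domain of size $N$ has a proper $k$-bit information learner with sample size $m$, then it has a private, proper, agnostic learner whose sample size is polynomial in $m$, $k$, the dual VC dimension and $\log\log N$. Earlier conversions lose a factor exponential in $k$. For algorithms that release synthetic data, we give a polynomial conversion that depends on neither the domain size nor the dual dimension. We also prove a converse, and show that for general statistical problems the exponential loss cannot be avoided.
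\end{abstract}

\section{Introduction}

One way to say that a learning algorithm $\cA$ depends only weakly on its sample $S$ is to bound the mutual information
\[
I(S;\cA(S)).
\]
\citet{BMNSY} introduced \emph{information learners}, which obey such a bound under every realizable distribution, and proved that they generalize. Another way is differential privacy, which limits the effect of each example on every input.

The first requirement looks much weaker. A learner with $m$ examples generalizes even if it reveals $m/100$ bits, and it may spend these bits on a few individuals. \citet{BMNSY} showed that proper information learners can indeed need far fewer examples than proper learners with \emph{pure} differential privacy. They noted that the relation to \emph{approximate} differential privacy was not understood. The two notions have since been shown to learn the same classes, but those proofs leave an exponential gap in sample size. We close this gap for proper learners, up to polynomial factors in the dual VC dimension and in $\log\log N$, where $N$ is the size of the domain.

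\subsection{Results}

Definitions appear in Section~\ref{sec:prel}.

\paragraph{Bounded information yields private learning.}
Suppose that a class has a proper $k$-bit information learner with sample size $m$. Theorem~\ref{thm:learn} gives a differentially private proper learner that uses
\[
\poly(m,\;k,\;d^*,\;\log\log N)
\]
examples, where $d^*$ is the dual VC dimension. The given learner need not be consistent, and it needs to be accurate and to use little information only on realizable distributions. The private learner works for all distributions. The theorem also covers improper learners, with $d^*$ taken to be the dual VC dimension of the class from which they choose their hypotheses.

\paragraph{Bounded information yields private synthetic data.}
Theorem~\ref{thm:release} concerns algorithms that approximate a distribution with respect to a family of queries of VC dimension $d$. It converts an algorithm with $m$ examples and $k$ bits into a private one with $\poly(m,k,d)$ examples, losing a logarithmic factor in accuracy. The domain size plays no role. Hence lower bounds for private data release imply lower bounds on information. Corollary~\ref{cor:lower} is an example.

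\paragraph{A converse.}
Every private algorithm with $n$ examples is close to one that reveals at most $4n$ bits, whatever the domain (Proposition~\ref{prop:converse}). So the costs of proper learning under the two constraints are polynomially related, up to the factors above (Corollary~\ref{cor:equiv}).

\paragraph{No conversion for general problems.}
Proposition~\ref{prop:sep} gives a statistical problem that is solved with two examples and $k$ bits, and that requires $2^{\Omega(k)}$ examples under differential privacy. A polynomial conversion must therefore use the structure of the problem.

We do not know whether Theorem~\ref{thm:learn} holds for learners with unrestricted hypotheses, or whether its dependence on $d^*$ and $\log\log N$ is needed.

\subsection{Related Work}

\paragraph{Qualitative equivalence.}
Finite Littlestone dimension characterizes private learnability \citep{ALMM,BLM}, and also learnability with bounded information \citep{LM,PNG}. \citet{MSS} place both notions in a larger family of equivalent ones. Passing from information to privacy through the Littlestone dimension costs a tower of exponentials. The best earlier route that we know of fixes shared randomness, finds a hypothesis that is output with probability $2^{-O(k)}$, and releases it by a private histogram as in \citet{BLM}. This costs a factor $2^{O(k)}$. When $k$ is below a small constant, a polynomial conversion follows from Pinsker's inequality and \citet{Stable}.

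\paragraph{From privacy to information.}
Pure privacy bounds mutual information \citep{MMP}, and approximate privacy in general does not \citep{De}. For independent examples there are bounds with a term that depends on the domain size or on the entropy of the data \citep{MMP,FLT}. \citet{FLT} use them to derive lower bounds for privacy from lower bounds for information. Theorem~\ref{thm:release} allows deductions in the opposite direction.

\paragraph{The sample complexity of private learning.}
A class $\cH$ can be learned privately from $O(\log|\cH|)$ examples \citep{KLNRS}, or from a number nearly linear in its Littlestone dimension \citep{MY}. Both bounds can be of order $\log N$ at constant VC dimension. \citet{ST} construct classes of VC dimension two that require $\Omega(\log\log\log|\cH|)$ examples. \citet{DS} characterize private sample complexity by the probability mass that survives the deletion of any small fraction of a dataset. The last step of our proof (Lemma~\ref{lem:mech}) is their truncated exponential mechanism, adapted to synthetic data. Our main work is to produce the surviving mass from a bound on information.

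\paragraph{Techniques.}
The recoverable algorithms of Section~\ref{sec:rec} satisfy a pointwise form of the leave-one-out information conditions of \citet{RRTWX} and \citet{FS}. Producing synthetic data by playing a learner against multiplicative weights follows \citet{HR} and \citet{BLM2}. There the number of rounds is proportional to $\log N$ or to the dual Littlestone dimension. We reduce it by using partitions with low crossing number, in the spirit of \citet{CW}. The circuit in Section~\ref{sec:amp} is modeled on fault-tolerant computation \citep{vN,Pip} and on iterated Radon points \citep{CEMST}.

\section{Preliminaries}\label{sec:prel}

All domains are finite and $\log=\log_2$. The notations $O(\cdot)$ and $\poly(\cdot)$ hide universal constants only. We identify a sample with its empirical distribution when convenient. For a sample $S$, we write $S^{-i}$ for $S$ without its $i$-th entry. For a randomized algorithm $G$, we write $G(y\mid S)$ for the probability that it outputs $y$ on input $S$.

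\subsection{Learning}

Let $\cH\subseteq\{0,1\}^{\cX}$, and let $\cD$ be a distribution on $\cX\times\{0,1\}$. The error of a hypothesis $h$ is $\err(h;\cD)=\Pr_{(x,y)\sim\cD}[h(x)\neq y]$. The distribution is \emph{realizable} if some $h\in\cH$ has error zero. A learner is \emph{proper} if its outputs lie in $\cH$. The \emph{dual VC dimension} of $\cH$ is the VC dimension of the family of functions $h\mapsto h(x)$, for $x\in\cX$.

A \emph{query} on a set $\cZ$ is a function $q:\cZ\to\{0,1\}$, and $q(\cD)$ is its mean under $\cD$. For a family $\cQ$ of queries, let
\[
\dist(\cD,\cD')=\max_{q\in\cQ}|q(\cD)-q(\cD')|.
\]
The \emph{error queries} of $\cH$ are the functions $(x,y)\mapsto 1[h(x)\ne y]$, for $h\in\cH$. They have the same VC dimension as $\cH$.

We use the following facts about a class, or a family of queries, of VC dimension at most $d$, where $d\ge1$. For the first three see \citet{SSBD}.
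\begin{enumerate}
\item[(V1)] It has at most $(n+1)^d$ restrictions to a set of $n$ points.
\item[(V2)] In the realizable case, a proper learner that is consistent with its $n\ge 2$ examples has expected error $O(d\log(n)/n)$.
\item[(V3)] If $n\ge C(d+\log(1/\delta))/\gamma^2$ for a universal constant $C$, then $S\sim\cD^n$ satisfies $\dist(S,\cD)\le\gamma$ with probability at least $1-\delta$.
\item[(V4)] Under any distribution, a subfamily whose members pairwise disagree with probability more than $\eta$ has size at most $e(d+1)(2e/\eta)^d$ \citep{Haussler}.
\end{enumerate}
Also, a class of dual VC dimension $d^*$ has VC dimension less than $2^{d^*+1}$ \citep{Assouad}.

\subsection{Information Theoretic Measures}

\begin{definition}[\citealp{BMNSY}]
An algorithm $\cA$ with sample size $m$ \emph{reveals at most $k$ bits} under $\cD$ if $I(S;\cA(S))\le k$ for $S\sim\cD^m$. A learner for $\cH$ is a \emph{$k$-bit information learner} if this holds under every realizable $\cD$.
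\end{definition}

\begin{lem}\label{lem:tail}
If $\kl(P\|R)\le K$ and $t>0$, then $\Pr_{y\sim P}[P(y)>2^tR(y)]\le (K+1)/t$.
\end{lem}

\begin{proof}
Since $u\log u\ge-1$ on $[0,1]$, each term $P(y)\log(P(y)/R(y))$ of the divergence is at least $-R(y)$. The terms in the event are at least $tP(y)$.
\end{proof}

\begin{lem}[Redundancy equals capacity; \citealp{CT}, Theorem 13.1.1]\label{lem:cap}
Let $(W_z)_{z\in C}$ be a channel with finite input and output sets. If the mutual information between input and output is at most $K$ for every input distribution, then there is a distribution $R$ such that $\kl(W_z\|R)\le K$ for all $z\in C$.
\end{lem}

\subsection{Differential Privacy}

\begin{definition}[see \citealp{DR}]
An algorithm $\cA$ is \emph{$(\alpha,\beta)$-differentially private} if
\[
\Pr[\cA(S)\in O]\le e^{\alpha}\Pr[\cA(S')\in O]+\beta
\]
for every set $O$ of outputs and all samples $S,S'$ that differ in one entry.
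\end{definition}

Throughout, $\alpha\in(0,1]$ and $\beta,\varepsilon,\delta\in(0,1/4]$.

\section{Bounded Information Implies Privacy}

We now state the two main theorems. The case $\cF=\cH$ of the first is the case of proper learners.

\begin{theorem}\label{thm:learn}
Let $\cH\subseteq\cF\subseteq\{0,1\}^{\cX}$, where $|\cX|=N\ge4$, and let $d^*$ be the dual VC dimension of $\cF$. Suppose that $\cH$ has a $k$-bit information learner with sample size $m$ that outputs hypotheses from $\cF$ and has expected error at most $1/4$ on every realizable distribution. Then there is an $(\alpha,\beta)$-differentially private algorithm with sample size
\[
\poly\Big(m,\,k,\,d^*,\,\log\log N,\,\frac1\varepsilon\Big)\cdot\frac{\log(1/(\beta\delta))}{\alpha}
\]
that, for every distribution $\cD$ on $\cX\times\{0,1\}$, outputs with probability at least $1-\delta$ a hypothesis $h\in\cH$ such that $\err(h;\cD)\le\min_{h'\in\cH}\err(h';\cD)+\varepsilon$.
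\end{theorem}

\begin{theorem}\label{thm:release}
Let $\cQ$ be a family of queries on $\cZ$ of VC dimension $d$. Suppose that an algorithm with sample size $m$ outputs a distribution $\widehat\cD$ on $\cZ$, and that under every distribution $\cD$ it reveals at most $k$ bits and satisfies $\EE\,\dist(\widehat\cD,\cD)\le\varepsilon$. Then there is an $(\alpha,\beta)$-differentially private algorithm with sample size
\[
\poly\Big(m,\,k,\,d,\,\frac1\varepsilon\Big)\cdot\frac{\log(1/(\beta\delta))}{\alpha}
\]
that, for every $\cD$, outputs with probability at least $1-\delta$ a sample within distance $O\big(\varepsilon\log\frac{m+k}{\varepsilon}\big)$ of $\cD$.
\end{theorem}

\subsection{Recoverable Algorithms}\label{sec:rec}

Both proofs pass through the following notion. Informally, the output can be guessed with probability $2^{-\kappa}$ by someone who is missing one example.

\begin{definition}
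An algorithm $G$ with sample size $M$ is \emph{$\kappa$-recoverable} if there are distributions $R_i(\cdot\mid S^{-i})$ such that
\[
G(y\mid S)\le 2^{\kappa}R_i(y\mid S^{-i})\qquad\text{for all $S$, all $y$ and all $i\in[M]$.}
\]
\end{definition}

The inequality goes in one direction only, so it cannot be iterated to handle two missing examples.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] An algorithm with at most $2^\kappa$ possible outputs is $\kappa$-recoverable.
\item[(b)] Mixtures and post-processings of $\kappa$-recoverable algorithms are $\kappa$-recoverable.
\item[(c)] Run a $\kappa_1$-recoverable algorithm, and then run on the same sample a $\kappa_2$-recoverable algorithm chosen according to the first output. The pair of outputs is $(\kappa_1+\kappa_2)$-recoverable.
\item[(d)] A $\kappa$-recoverable algorithm with sample size $M$ reveals at most $M\kappa$ bits under every distribution.
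\end{enumerate}
\end{lem}

\begin{proof}
For (a), take $R_i$ uniform. For (b) and (c), apply the same operation to the distributions $R_i$. For (d), let $Y$ be the output. The chain rule and the independence of the entries give $I(S;Y)\le\sum_i I(S_i;Y\mid S^{-i})$. Each term is at most $\EE\,\kl\big(G(\cdot\mid S)\,\|\,R_i(\cdot\mid S^{-i})\big)\le\kappa$.
\end{proof}

We also need algorithms whose output can serve as their own input.

\begin{definition}
A \emph{resampler with bias $b$} for $\cQ$ is a randomized algorithm $G:\cZ^M\to\cZ$, with $M\ge2$, such that $|\EE\, q(G(S))-q(S)|\le b$ for all $S\in\cZ^M$ and all $q\in\cQ$.
\end{definition}

Returning a random entry of $S$ has bias zero, but it is recoverable only with $\kappa$ close to $\log|\cZ|$.

\subsection{Proof of the Theorems}

The proof has three parts. The first makes an algorithm that uses little information recoverable.

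\begin{prop}\label{prop:rec}
Let $\cA$ have sample size $m$ and finitely many outputs. Suppose that it reveals at most $k$ bits either (i) under every distribution on $\cZ$, or (ii) under every distribution that is realizable by a class $\cH$ of VC dimension at most $2m$. Call these distributions admissible. For $\eta\in(0,1)$ there are $n_0=\poly(m,1/\eta)\ge2$ and $\kappa=O(m(k+1)/\eta)$ with the following property.

Let $(\cD_v)_{v\in V}$ be a finite family of distributions on $\cZ$, and let $n\ge n_0$. There is a $\kappa$-recoverable algorithm on inputs $(v_1,\dots,v_n)\in V^n$, with the same set of outputs as $\cA$, such that whenever $\cD=\frac1n\sum_j\cD_{v_j}$ is admissible, its output is within total variation distance $\eta$ of the output of $\cA$ on a sample from $\cD^m$.
\end{prop}

The second turns a learner into a resampler. It is the only part that depends on $d^*$ and $N$.

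\begin{prop}\label{prop:resample}
Under the assumptions of Theorem~\ref{thm:learn}, for every $b\in(0,1/2]$ the error queries of $\cH$ have a $\kappa$-recoverable resampler with bias $b$ and sample size $M$, where $M,\kappa\le\poly(m,k,d^*,\log\log N,1/b)$.
\end{prop}

The third is the main step.

\begin{prop}\label{prop:amp}
Let $\cQ$ have VC dimension $d$, and suppose that it has a $\kappa$-recoverable resampler with bias $b\in(0,1/2]$ and sample size $M$. Put $K=(M+\kappa)/b$. Then there is an $(\alpha,\beta)$-differentially private algorithm with sample size $\poly(K,d)\log(1/(\beta\delta))/\alpha$ that, for every $\cD$, outputs with probability at least $1-\delta$ a sample within distance $O(b\log K)$ of $\cD$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $K_0=m+k+d^*+\log\log N$. Propositions~\ref{prop:resample} and~\ref{prop:amp} give a private algorithm whose output is within distance $O(b\log(K_0/b))$ of $\cD$ with respect to the error queries. Take $b=c_0\varepsilon/\log(K_0/\varepsilon)$ for a small enough constant $c_0$, so that this distance is at most $\varepsilon/2$. Output a member of $\cH$ with least error on the synthetic sample. This preserves privacy, and the excess error is at most $\varepsilon$.
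\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:release}]
Let $\cA$ compute $\widehat\cD$ and output one point drawn from it. Then $\cA$ reveals at most $k$ bits, and by convexity the law of its output is within distance $\varepsilon$ of $\cD$. Apply Proposition~\ref{prop:rec} with $\eta=\varepsilon$, with $V=\cZ$, and with $\cD_v$ the point mass at $v$. The result is a recoverable resampler with bias $2\varepsilon$. Now apply Proposition~\ref{prop:amp}.
\end{proof}

The next three sections prove the three propositions.

\section{Bounded Information Implies Recoverability}

Fix all entries of a large sample except one. We can test the algorithm on a mixture of the fixed entries with an arbitrary distribution for the remaining one. The bound on information then becomes a bound on the capacity of a channel.

Let $M>m$, let $S\in\cZ^M$ and let $i\in[M]$. In case (i), put $C_i=\cZ$. In case (ii), choose by a fixed rule a member of $\cH$ that is consistent with $S^{-i}$, and let $C_i$ be the set of examples that it labels correctly. If there is no such member, put $C_i=\emptyset$. If $\cA$ is undefined on some samples, extend it arbitrarily.

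For $J\in[M]^m$, write $S_J=(S_{J_1},\dots,S_{J_m})$. Let $\cJ_i$ be the set of those $J$ in which $i$ occurs exactly once. For $z\in\cZ$, let $W_z$ be the law of $(J,\cA(S_J))$ when $S_i$ is set to $z$ and $J$ is uniform in $\cJ_i$.

\begin{claim}\label{clm:cap}
There is a distribution $R_i$, depending only on $i$ and $S^{-i}$, such that $\kl(W_z\|R_i)\le ek$ for all $z\in C_i$.
\end{claim}

\begin{proof}
Assume $C_i\neq\emptyset$, and let $\nu$ be a distribution on $C_i$. Draw the entries of $J$ independently, each equal to $i$ with probability $1/m$ and otherwise uniform in $[M]\setminus\{i\}$. Form a sample $T$ by putting $S_{J_\ell}$ in position $\ell$ if $J_\ell\ne i$, and a fresh draw from $\nu$ otherwise. Then $T$ is an i.i.d.\ sample from a distribution supported on $C_i$, and such a distribution is admissible. So $Y=\cA(T)$ satisfies
\[
I(T;Y\mid J)\le I(J,T;Y)=I(T;Y)\le k.
\]
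The event $J\in\cJ_i$ has probability $(1-1/m)^{m-1}\ge1/e$. Given this event, $J$ is uniform in $\cJ_i$, and $T$ is determined by $J$ and one independent draw $z\sim\nu$. Hence the channel $(W_z)$ has mutual information at most $ek$ under $\nu$. Since $\nu$ was arbitrary, Lemma~\ref{lem:cap} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Fix an output $y_0$ and a number $t>0$. We first define an algorithm $\cA'$ on $\cZ^M$. It draws $J$ uniformly from $[M]^m$ and computes $y=\cA(S_J)$. Let $P_S$ be the law of $(J,y)$. The algorithm outputs $y$ if
\begin{equation}\label{eq:test}
P_S(J,y)\le2^tR_i(J,y)\qquad\text{for every $i$ that occurs in $J$,}
\end{equation}
and otherwise it outputs $y_0$. For every $i$,
\[
\cA'(y\mid S)\le 1[y=y_0]+\sum_{J\text{ avoiding }i}P_S(J,y)+2^t\sum_JR_i(J,y).
\]
The right side does not depend on $S_i$, and its sum over $y$ is at most $2+2^t$. So $\cA'$ is $(t+2)$-recoverable.

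Now let $S\sim\cD^M$ for an admissible $\cD$. If \eqref{eq:test} fails, then one of three events occurs.
\begin{itemize}
\item $J$ has a repeated index. This has probability at most $m^2/M$.
\item $S_i\notin C_i$ for some $i$ that occurs in $J$. This is impossible in case (i). In case (ii) it has probability $O(m^2\log(M)/M)$, by (V2).
\item For some $i$ we have $J\in\cJ_i$, $S_i\in C_i$ and $P_S(J,y)>2^tR_i(J,y)$. On $\cJ_i$, the measure $P_S$ equals $W_{S_i}$ times $\Pr[J\in\cJ_i]\le m/M$. By Claim~\ref{clm:cap} and Lemma~\ref{lem:tail}, each $i$ contributes probability at most $(m/M)(ek+1)/t$. The total is at most $m(ek+1)/t$.
\end{itemize}
When $J$ has no repeated index, $S_J\sim\cD^m$. So for suitable $M=\poly(m,1/\eta)$ and $t=O(m(k+1)/\eta)$, the output of $\cA'$ on $\cD^M$ is within total variation distance $\eta/2$ of the output of $\cA$ on $\cD^m$.

Finally, take $n_0=\lceil2M^2/\eta\rceil$. On input $(v_1,\dots,v_n)$, draw $M$ independent uniform indices in $[n]$. If two coincide, output $y_0$. Otherwise draw one example from $\cD_{v_j}$ for each chosen index $j$, and run $\cA'$. For fixed indices, each $v_j$ affects at most one entry of the input of $\cA'$. Averaging the inequality for $\cA'$ over the examples and the indices shows that this algorithm is $(t+2)$-recoverable. Without the rule for coinciding indices, the input of $\cA'$ would have law $\cD^M$. That rule applies with probability at most $\eta/2$.
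\end{proof}

\section{From Learners to Resamplers}

In this section we work under the assumptions of Theorem~\ref{thm:learn}. The plan is to round the sample points into a much smaller part of the domain. If some concept notices the rounding, we ask the learner to tell the points from their rounded versions. Its answer identifies a set of very small weight that contains many sample points.

\subsection{Two Lemmas}

A function $f$ \emph{separates} a pair $(x,x')$ if $f(x)\ne f(x')$.

\begin{lem}[Separating pairs]\label{lem:sep}
There are $n_0=\poly(m)\ge2$ and $\kappa_0=O(m(k+1))$ such that for every $n\ge n_0$ there is a $\kappa_0$-recoverable algorithm with the following property. Its input is a sequence of $n$ triples $(x_j,x_j',a_j)\in\cX\times\cX\times\{0,1\}$. If some $h\in\cH$ satisfies $h(x_j)=a_j$ and $h(x'_j)=1-a_j$ for all $j$, then it always outputs an $f\in\cF$ that separates at least $n/4$ of the pairs $(x_j,x'_j)$.
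\end{lem}

\begin{proof}
On the uniform distribution over $d$ shattered points with random labels, every learner has expected error at least $\frac12(1-m/d)$. So $\cH$ has VC dimension at most $2m$. Apply Proposition~\ref{prop:rec} with $\eta=1/20$, where the distribution attached to $(x,x',a)$ is uniform on $(x,a)$ and $(x',1-a)$.

If $h$ exists, then the average distribution $\cD$ is realizable, and the output $f$ satisfies $\EE\,\err(f;\cD)\le3/10$. On a pair that it does not separate, $f$ makes one mistake. So the expected fraction of such pairs is at most $3/5$. By Markov's inequality, with probability at least $1/5$ this fraction is at most $3/4$. On these inputs, condition the output on this event. Each probability grows by a factor of at most $5$, which adds less than $3$ to the recoverability parameter.
\end{proof}

\begin{lem}[Rounding]\label{lem:round}
Let $X\subseteq\cX$ have at most $2^L$ points, where $L\ge2$. Let $\mu$ be a distribution on $X$, and let $\Delta\ge1$. There is a map $\pi:X\to X$ such that
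\[
\mu\{x: f(x)\ne f(\pi(x))\}\le2^{1-\Delta}\qquad\text{for all }f\in\cF,
\]
and $\log|\pi(X)|\le(d^*+2)\Delta+O(d^*+\log L)$.
\end{lem}

\begin{proof}
Put $\eta=2^{-\Delta}$ and $r=e(d^*+1)(2e/\eta)^{d^*}$. Let $\Pi$ be the set of maps from $X$ to $X$ with at most $r$ values, and write $u(f,\pi)=\mu\{x:f(x)\neq f(\pi(x))\}$.

A distribution $\nu$ on $\cF$ defines the pseudometric $\nu\{f:f(x)\neq f(x')\}$ on $X$. By (V4), a maximal set of points at pairwise distance more than $\eta$ has size at most $r$. Mapping each point to a nearest point of this set gives $\pi\in\Pi$ with $\EE_{f\sim\nu}\,u(f,\pi)\le\eta$. By the minimax theorem, there is a distribution $\lambda$ on $\Pi$ such that $\EE_{\pi\sim\lambda}\,u(f,\pi)\le\eta$ for every $f\in\cF$.

It remains to obtain one map that works for all $f$. The number $A$ of restrictions of $\cF$ to $X$ is at most $(2^L+1)^{2^{d^*+1}}$. Put $T=\lceil\eta^{-2}\ln(2A)\rceil$. Make each point of mass more than $1/T$ a block by itself, and let $\pi$ fix it. Group the other points greedily, closing a block once its mass exceeds $1/T$. These blocks have mass at most $2/T$, and there are at most $T+1$ blocks altogether. On each grouped block, let $\pi$ agree with an independent draw from $\lambda$.

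For fixed $f$, the quantity $u(f,\pi)$ is a sum of independent terms, one for each grouped block. Its mean is at most $\eta$, and the squares of the ranges of the terms sum to at most $2/T$. By Hoeffding's inequality, it exceeds $2\eta$ with probability at most $\exp(-\eta^2T)\le1/(2A)$. So some $\pi$ works for all $f$. It has at most $(T+1)r$ values, which gives the stated bound.
\end{proof}

\subsection{The Resampler}

\begin{proof}[Proof of Proposition~\ref{prop:resample}]
Put
\[
\Lambda=\lceil\log\log N\rceil,\qquad\gamma=b/\Lambda,\qquad M=\lceil n_0/\gamma\rceil,\qquad L_0=C(d^*+2)/\gamma,
\]
where $n_0$ is from Lemma~\ref{lem:sep} and $C$ is a large constant. Let the input be $((x_1,y_1),\dots,(x_M,y_M))$. It need not be realizable.

The algorithm keeps a number $L$ and a set $X$ of at most $2^L$ points that contains the current points $x_1,\dots,x_M$. Initially $X=\cX$ and $L=\log N$. While $L>L_0$, it runs a \emph{stage}. A stage sets $\Delta=L/(4(d^*+2))$, gives each $x\in X$ the weight $\omega(x)=1$, and repeats the following round.
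\begin{enumerate}
\item Choose, by a fixed rule, a map $\pi$ as in Lemma~\ref{lem:round} for the distribution proportional to $\omega$.
\item If no $h\in\cH$ separates more than $\gamma M$ of the pairs $(x_j,\pi(x_j))$, announce this. Replace every $x_j$ by $\pi(x_j)$, replace $X$ by $\pi(X)$, halve $L$, and end the stage.
\item Otherwise pick such an $h$. Announce the set $U$ of indices of the pairs that it separates, and the bits $h(x_j)$ for $j\in U$.
\item Run the algorithm of Lemma~\ref{lem:sep} on the triples $(x_j,\pi(x_j),h(x_j))$ for $j\in U$, and announce its output $f$.
\item Multiply $\omega(x)$ by $2^\Delta$ for every $x\in X$ with $f(x)\ne f(\pi(x))$.
\end{enumerate}
After the last stage, the algorithm outputs $(x_j,y_j)$ for a uniformly random $j$, using the current point $x_j$.

\emph{The algorithm is well defined.}
In step 4 we have $|U|>\gamma M\ge n_0$. In step 2, Lemma~\ref{lem:round} gives $\log|\pi(X)|\le L/4+O(d^*+\log L)$. This is at most $L/2$ for $L>L_0$, if $C$ is large enough. There are at most $\Lambda$ stages.

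\emph{The number of rounds.}
Step 5 multiplies the total weight by at most $1+2^\Delta\cdot2^{1-\Delta}=3$. It multiplies $\omega(x_j)$ by $2^\Delta$ for at least $\gamma M/4$ indices $j$. So after $\rho$ executions of step 5 in one stage,
\[
\frac{\rho\gamma\Delta}{4}\le\frac1M\sum_j\log\omega(x_j)\le L+2\rho.
\]
For $C\ge64$ we have $\gamma\Delta\ge16$, and therefore $\rho\le8L/(\gamma\Delta)=32(d^*+2)/\gamma$.

\emph{The bias.}
Fix $h\in\cH$. Each stage changes $h(x_j)$ for at most $\gamma M$ indices. So in every execution, the error of $h$ on the final sample differs from its error on the input by at most $\Lambda\gamma=b$.

\emph{Recoverability.}
The earlier announcements determine $X$, $L$, $\omega$ and $\pi$. Given them, the current point $x_j$ is a fixed function of the $j$-th input entry, and so is the $j$-th triple in step 4. Hence step 4 is $\kappa_0$-recoverable. The announcement in step 2 or 3 has at most $3^M$ possible values. Given all announcements, the final output has at most $2^{L_0+1}$ possible values. By Lemma~\ref{lem:basic}, the algorithm is $\kappa$-recoverable with
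\[
\kappa=\Lambda\Big(\frac{32(d^*+2)}{\gamma}+1\Big)(2M+\kappa_0)+L_0+1.\qedhere
\]
\end{proof}

\section{From Resamplers to Privacy}\label{sec:amp}

Let $G$ be the resampler of Proposition~\ref{prop:amp}. It tolerates the loss of one example. We use it to build a procedure that tolerates the loss of any small part of the \emph{distribution}. Below, inequalities between measures are pointwise.

\begin{lem}\label{lem:dom}
There are numbers $p\ge1/\poly(K)$ and $c\le\poly(K)$, and two maps $\cD\mapsto P_\cD$ and $B\mapsto Q_B$ from distributions on $\cZ$ to distributions on $\cZ$, such that
\begin{enumerate}
\item $\dist(P_\cD,\cD)=O(b\log K)$ for every $\cD$, and
\item $Q_B\ge2^{-c}P_\cD$ whenever $\cD\ge(1-p)B$.
\end{enumerate}
\end{lem}

The same distribution $P_\cD$ must serve for every $B$. This is what allows a private algorithm.

\begin{lem}\label{lem:mech}
Let $0<p\le\gamma\le1/2$. Suppose that $\dist(P_\cD,\cD)\le\gamma$ for every $\cD$, and that $Q_B\ge2^{-c}P_\cD$ whenever $\cD\ge(1-p)B$. Then there is an $(\alpha,\beta)$-differentially private algorithm with sample size $\poly(c,d,1/p)\log(1/(\beta\delta))/\alpha$ that, for every $\cD$, outputs with probability at least $1-\delta$ a sample within distance $5\gamma$ of $\cD$.
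\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
Let $\gamma=O(b\log K)$ be the bound in Lemma~\ref{lem:dom}, taken to be at least $b$. If $\gamma>1/2$ there is nothing to prove. Otherwise replace $p$ by $\min\{p,\gamma\}$, which preserves item 2, and apply Lemma~\ref{lem:mech}.
\end{proof}

\subsection{Warm Up}

We first explain the idea of Lemma~\ref{lem:dom} when $G$ is deterministic. This subsection is not part of the proof.

Arrange copies of $G$ in an $M$-ary tree of depth $s$, and feed the leaves with independent examples from $\cD$. Someone who knows only $B$ is missing each leaf with probability $p$. She can guess the value of a gate unless two of its inputs are missing. So if $p$ is small compared with $1/M^2$, the probability that she misses the root is doubly exponentially small in $s$.

This concerns one $B$, and there are too many choices of $B$ for a union bound. Here we use the bound on information a second time. The inputs of the root are i.i.d., so its value has entropy at most $M\kappa$, \emph{however deep the tree is}. A typical value therefore has probability at least $2^{-O(M\kappa)}$. Once the probability of missing the root is smaller than this, no choice of $B$ can destroy all the ways of obtaining that value.

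The tree has quasi-polynomial size. To make the size polynomial, we replace everything below the root by circuits of bounded width.

\subsection{A Circuit that Corrects Erasures}

\begin{claim}\label{clm:wire}
Let $a\ge4$ and $w\ge1$. There is a map $\varphi:[w]\times[a]\to[w]$ with the following property. For every $E\subseteq[w]$ with $|E|\le w/(10a^4)$, at most $|E|/2$ elements $v\in[w]$ have $\varphi(v,j)\in E$ for four or more values of $j$.
\end{claim}

\begin{proof}
Choose $\varphi$ uniformly at random. Suppose that the property fails for $E$, and put $s=\lfloor|E|/2\rfloor+1$. Then $1\le s\le|E|\le w/(10a^4)$. Moreover, there are $s$ elements $v$ that each send four values of $j$ into one set of size $2s$. For a given $s$, this has probability at most
\[
\binom{w}{2s}\binom ws\bigg(\binom a4\Big(\frac{2s}{w}\Big)^4\bigg)^{s}
\le\Big(\frac{e^3}{6}\cdot\frac{a^4s}{w}\Big)^{s}\le0.34^{\,s}.
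\]
The sum over $s\ge1$ is less than one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Put
\[
a=M^2,\qquad p=\frac1{20a^4},\qquad t=\frac{2(M\kappa+1)}{b},\qquad
w=\Big\lceil\frac3p\Big(t+\log\frac{2M}{b}\Big)\Big\rceil,\qquad\ell=\lceil\log w\rceil.
\]

\emph{The circuit.}
A gate is a copy of $G$ with its own randomness. A \emph{unit} is an $M$-ary tree of gates of depth two, so it has $a$ input slots. A \emph{block} has $w$ leaves, followed by $\ell$ layers of $w$ units each. Slot $j$ of unit $v$ reads node $\varphi(v,j)$ of the previous layer, where $\varphi$ is from Claim~\ref{clm:wire}. The value of the block is the output of the first unit of its last layer. The circuit consists of $M$ disjoint blocks and a root gate that reads their values. It has $g=\poly(K)$ gates, and its depth is $2\ell+1=O(\log K)$.

Feed the leaves with independent draws from $\cD$. Let $Y=(Y_1,\dots,Y_M)$ be the values of the blocks, let $Z$ be the value of the root, and let $P$ be the law of $Z$. The bound on the bias holds for every input. So the expectation of a query at a gate is within $b$ of the average of its expectations at the slots of that gate. By induction on the depth,
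\begin{equation}\label{eq:bias}
\dist(P,\cD)\le(2\ell+1)b.
\end{equation}

\emph{The distribution $P_\cD$.}
The values $Y_1,\dots,Y_M$ are i.i.d., so $I(Y;Z)\le M\kappa$ by Lemma~\ref{lem:basic}(d). Call the outcome \emph{typical} if $G(Z\mid Y)\le2^tP(Z)$. Apply Lemma~\ref{lem:tail} to the law of $(Y,Z)$ and the product of its marginals. It shows that the outcome is typical with probability at least $1-b/2$. Define
\[
P^*(z)=\max\Big\{0,\ \Pr[Z=z,\text{ typical}]-\frac b2P(z)\Big\}.
\]
Then $P^*\le P$, and $P^*$ has total mass at least $1-b$. Let $P_\cD$ be its normalization. It depends only on $\cD$, it is within total variation distance $b$ of $P$, and $P^*\ge P_\cD/2$. Together with \eqref{eq:bias}, this proves item 1.

\emph{The distribution $Q_B$.}
Erase each leaf independently with probability $p$, and draw the other leaves independently from $B$. Process the gates in order. If no slot of a gate is erased, apply $G$. If only slot $i$ is erased, draw the value from the distribution $R_i$ in the definition of recoverability. If two or more slots are erased, erase the gate. Output the value of the root, or a fixed point of $\cZ$ if the root is erased. Let $Q_B$ be the law of this output.

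Which gates are erased depends only on which leaves are erased. Call the pattern of erasures \emph{bad} if some block has more than $2pw$ erased leaves. By the Chernoff bound,
\begin{equation}\label{eq:bad}
\Pr[\text{bad}]\le Me^{-pw/3}\le\frac b2\,2^{-t}.
\end{equation}
The output of a unit is erased only if at least four of its slots are erased. So if the pattern is not bad, Claim~\ref{clm:wire} shows that the number of erased nodes at least halves from each layer of a block to the next. No node of the last layer is erased, and neither is the root.

\emph{Comparing the two.}
Suppose that $\cD\ge(1-p)B$, and write $\cD=(1-p)B+pB'$ for a distribution $B'$. Generate the leaves in the experiment that defines $Z$ as follows. Mark each leaf independently with probability $p$, draw the marked leaves from $B'$, and draw the others from $B$. Regard the marks as a pattern of erasures.

Fix a pattern that is not bad, and fix values for all leaves and gates that it does not erase. In the experiment that defines $Z$, the probability of these values is a sum, over the values of the erased nodes, of a product with one factor for each node. The factor of a leaf that is not erased is the same as in the experiment that defines $Q_B$. The factor of a gate that is not erased is at most $2^\kappa$ times its factor in that experiment, which involves no erased value. After applying these bounds, the factors of the erased nodes sum to one. Summing over patterns and values gives
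\begin{equation}\label{eq:sim}
\Pr[Z=z,\text{ not bad}]\le2^{\kappa g}Q_B(z).
\end{equation}
Given $Y$, the value $Z$ is independent of the marks. So by \eqref{eq:bad},
\[
\Pr[Z=z,\text{ typical, bad}]
=\EE\Big[1[\text{bad}]\;G(z\mid Y)\;1\big[G(z\mid Y)\le2^tP(z)\big]\Big]\le\frac b2P(z).
\]
Hence $\Pr[Z=z,\text{ not bad}]\ge P^*(z)\ge P_\cD(z)/2$. With \eqref{eq:sim}, this proves item 2 for $c=\kappa g+1$.
\end{proof}

\subsection{The Private Algorithm}

The mechanism below is that of \citet{DS}. We include its analysis in the form that we need.

\begin{proof}[Proof of Lemma~\ref{lem:mech}]
By (V3), there is $r=O((d+1)/\gamma^2)$ such that $r$ independent draws from any distribution are within distance $\gamma$ of it with probability at least $1/2$. For a large constant $C$, put
\[
\sigma=2^{-cr-1},\qquad u=\Big\lceil\frac{C}{\gamma^2}\Big(d+\log\frac1{\sigma\beta\delta}\Big)\Big\rceil,\qquad
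n_+=\Big\lceil\frac up\Big\rceil,\qquad n_-=n_+-u,\qquad n=\Big\lceil\frac{10n_+}{\alpha}\Big\rceil.
\]
Note that $n_-\ge u$. For a sample $T$ with $n_-\le|T|\le n_+$ and for $y\in\cZ^r$, define
\[
s(T,y)=\min_{B}\ Q_B^{\,r}(y)\cdot1[\dist(y,B)\le3\gamma],
\]
where $B$ ranges over the subsamples of $T$ of size $n_-$, and $Q_B^{\,r}$ is the product distribution. Deleting an entry of $T$ cannot decrease $s(T,y)$, and $\sum_ys(T,y)\le1$.

Each such $B$ satisfies $T\ge(1-p)B$ as distributions, and so $\dist(T,B)\le p\le\gamma$. Therefore $s(T,y)\ge2^{-cr}P_T^{\,r}(y)$ whenever $\dist(y,P_T)\le\gamma$. It follows that $\sum_ys(T,y)\ge\sigma$.

Let $s_j(S,y)$ be the average of $s(T,y)$ over the subsamples $T$ of $S$ of size $j$. On a sample $S$ of size $n$, the algorithm outputs $y$ with probability proportional to
\[
F_S(y)=\sum_{j=n_-}^{n_+}2^{\,j-n_+}s_j(S,y).
\]
The total mass $|F_S|$ is at least $\sigma$.

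\emph{Privacy.}
Put $\theta=n_+/n\le\alpha/10$, and fix $i$. A random subsample of size $j$ contains entry $i$ with probability at most $\theta$. If $j>n_-$, the average score of the subsamples that contain it is at most $s_{j-1}(S^{-i},y)$. Hence
\[
(1-\theta)F_{S^{-i}}\le F_S\le(1+2\theta)F_{S^{-i}}+\theta2^{-u}\xi,
\]
where $\xi$ is a measure of mass at most one that comes from $j=n_-$. Let $\lambda=(1+2\theta)/(1-\theta)$, and note that $2^{-u}\le\sigma\beta$. If $S$ and $S'$ differ only in entry $i$, then every set $O$ of outputs satisfies
\[
F_S(O)\le\lambda F_{S'}(O)+\theta\sigma\beta.
\]
Exchanging $S$ and $S'$, and taking $O$ to be all outputs, gives $|F_{S'}|\le(\lambda+\theta)|F_S|$. So
\[
\frac{F_S(O)}{|F_S|}\le\lambda(\lambda+\theta)\frac{F_{S'}(O)}{|F_{S'}|}+\beta.
\]
Since $\theta\le1/10$, we have $\lambda\le1+4\theta$, and so $\lambda(\lambda+\theta)\le e^{9\theta}\le e^\alpha$.

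\emph{Accuracy.}
Let $O$ be the set of $y$ with $\dist(y,\cD)>5\gamma$. If $s(T,y)>0$ then $\dist(y,T)\le4\gamma$. So a subsample $T$ contributes to $F_S(O)$ only if $\dist(T,\cD)>\gamma$. When $S\sim\cD^n$, the subsample at any fixed set of positions is i.i.d. By (V3) and the choice of $u$, it is this far from $\cD$ with probability at most $\sigma\delta/2$. Thus $\EE\,F_S(O)\le\sigma\delta$, and the output lies in $O$ with probability at most $\delta$.
\end{proof}

\section{Consequences and Limitations}

\subsection{Privacy Implies Bounded Information}

An approximately private algorithm can reveal much information, but only through outputs that it can recognize and avoid.

\begin{prop}\label{prop:converse}
Let $\cA$ be $(1,\beta)$-differentially private, with sample size $n$ and finitely many outputs, where $\beta\le1/(4n)$. There is an algorithm with the same sample size and set of outputs that is within total variation distance $2n\beta$ of $\cA$ on every input, and that reveals at most $4n$ bits under every distribution.
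\end{prop}

\begin{proof}
Let $R_i$ be the output distribution of $\cA$ when $S_i$ is replaced by a fixed example, and let $O_i=\{y:\cA(y\mid S)>2eR_i(y)\}$. Privacy gives $\cA(O_i\mid S)\le\frac12\cA(O_i\mid S)+\beta$, so $\cA(O_i\mid S)\le2\beta$. Condition the output on avoiding every $O_i$. This event has probability at least $1-2n\beta\ge1/2$. The new algorithm is $4$-recoverable because $4e<2^4$, and Lemma~\ref{lem:basic}(d) applies.
\end{proof}

\begin{cor}\label{cor:equiv}
Let $\mathsf{Info}(\cH)$ be the infimum of $m+k$ over proper $k$-bit information learners for $\cH$ with sample size $m$ and expected error at most $1/4$. Let $\mathsf{Priv}(\cH)$ be the least sample size $n$ of a proper $(1,\frac1{100n})$-differentially private learner with expected error at most $1/5$. In both cases the error is measured on realizable distributions. If $d^*$ is the dual VC dimension of $\cH$, then
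\[
\tfrac15\,\mathsf{Info}(\cH)\ \le\ \mathsf{Priv}(\cH)\ \le\ \poly\big(\mathsf{Info}(\cH),\,d^*,\,\log\log N\big).
\]
\end{cor}

\begin{proof}
The first inequality follows from Proposition~\ref{prop:converse}, since $1/5+1/50\le1/4$. The second follows from Theorem~\ref{thm:learn} with $\varepsilon=\delta=1/10$. The sample size there is logarithmic in $1/\beta$, so we can take $\beta=1/(100n)$ with $n$ polynomial.
\end{proof}

\subsection{A Lower Bound on Information}

\citet[Theorem 1.2]{ST} construct arbitrarily large finite classes $\cH$ of VC dimension two with the following property. Every $(1,n^{-1.1})$-differentially private learner that uses $n$ examples, and has error at most $1/10$ with probability at least $9/10$ on realizable distributions, satisfies $n=\Omega(\log\log\log|\cH|)$. Theorem~\ref{thm:release} transfers this bound.

\begin{cor}\label{cor:lower}
There is a constant $c>0$ such that the following holds for all large enough classes $\cH$ in this sequence. Put $L=\log\log\log|\cH|$. Suppose that an algorithm with sample size $m$, under every distribution $\cD$, reveals at most $k$ bits and outputs a distribution within expected distance $c/\log L$ of $\cD$ with respect to the error queries of $\cH$. Then $m+k\ge L^c$.
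\end{cor}

\begin{proof}
Suppose that $m+k<L^c$. Apply Theorem~\ref{thm:release} with $\alpha=1$, $\beta=L^{-2}$ and $\delta=1/10$. If $c$ is small and $L$ is large, it gives a private algorithm with at most $\sqrt L$ examples whose output is within distance $1/20$ of $\cD$. Minimizing the error on this output contradicts the lower bound above.
\end{proof}

Without a bound on information, $O(\log^2L)$ examples suffice for this task, by (V3).

\subsection{General Problems Admit No Polynomial Conversion}

Our proof feeds the outputs of an algorithm back to it as examples. When this cannot be done, even recoverability does not lead to privacy at a polynomial cost.

Let $\cZ$ be the set of $s$-element subsets of $[5s^2]$. Consider the following problem. The input is a sample from a distribution $\cD$ on $\cZ$ whose support consists of pairwise intersecting sets. The goal is to output an element that belongs to some set in the support of $\cD$.

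\begin{prop}\label{prop:sep}
There is an algorithm with sample size two that always solves this problem, and that reveals at most $2\log(s+1)$ bits under every distribution on $\cZ$. Every $(1,\frac1{8n})$-differentially private algorithm with sample size $n$ that solves it with probability at least $1/2$ has $n\ge s/48$.
\end{prop}

\begin{proof}
Output the least element of $S_1\cap S_2$, or a special symbol if there is none. Either entry leaves at most $s+1$ possible outputs. So the algorithm is $\log(s+1)$-recoverable, and Lemma~\ref{lem:basic}(d) gives the first claim.

For the second, name the edges of the complete graph on $s+1$ vertices by a uniformly random injection into $[5s^2]$. Each vertex defines the set of names of its $s$ edges. Let $\cD$ be uniform on these sets. If $S_i$ is replaced by a fixed set, then the output is independent of $S_i$ given the naming. It then lies in $S_i$ with probability at most $2/(s+1)$. By privacy, the true output lies in $S_i$ with probability at most $2e/(s+1)+1/(8n)$.

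Given the sample, each of the at most $s^2$ unseen names is uniform among at least $4s^2$ elements. So the output is an unseen name with probability at most $1/4$. Altogether,
\[
\frac12\le\frac{6n}{s}+\frac18+\frac14,
\]
which gives $n\ge s/48$.
\end{proof}

\end{document}
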